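# On the Worst Bus to Wait For

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student decides each day how long to wait for a bus before walking. If the arrival times are exponential with the break-even mean, then all waiting times are equally good and there is nothing to learn. We ask whether any sequence of arrivals can force more regret in hindsight than this memoryless bus. With full information the answer is no, for every horizon and every class of waiting schedules to which the student is compared. The minimax regret over $n$ days against the best fixed waiting time is therefore exactly $\sum_{k=1}^n k^ke^{-k}/k!\sim\sqrt{2n/\pi}$, in units of the break-even time. An efficient algorithm suffers precisely this regret on every sequence. The same principle solves the game with side information and the game with an unknown stopping day. It fails with partial information, where the student does not see the buses she misses: we prove that censoring increases the minimax regret by at least a constant factor.

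## 1 Introduction

A student goes to a bus stop on each of $n$ mornings. On day $t$ she picks a time $Y_t\in[0,\infty]$ after which she will give up and walk, and the bus turns up at time $x_t>0$. The ride takes $\beta$ minutes and the walk takes $\omega>\beta$. This is the problem of Lattimore, György and Szepesvári [16]. After subtracting $\beta$ and measuring time in units of $\omega-\beta$, the loss is

$$\ell(y,x)\doteq\min\{x,y\}+\mathbb 1\{x>y\}.$$

All regrets below should be multiplied by $\omega-\beta$ to recover the original units.

If $X$ is exponential with mean one, then

$$\mathbb E\,\ell(y,X)=1\qquad\text{for all }y\in[0,\infty].\tag{1}$$

This is familiar from ski rental [12] and the war of attrition [17]. In [16] exponential arrivals are identified as the critical case of a tail estimate, while the lower bound uses two-point distributions. We ask whether the memoryless bus is literally the worst one. Against it every strategy has expected loss $n$, while the best waiting time in hindsight does somewhat better by luck. An adversary appears to have much more power, since the loss is unbounded and has a jump that can be placed anywhere.

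We pose the question for a general comparison class. A *schedule* is a vector $f\in[0,\infty]^n$ of waiting times. Given a non-empty set $\mathcal F$ of schedules and a *handicap* $b:\mathcal F\to\mathbb R$ that is bounded below, define the benchmark

$$\Psi(x)\doteq\inf_{f\in\mathcal F}\Big[b(f)+\sum_{t=1}^n\ell(f_t,x_t)\Big],\qquad x\in(0,\infty)^n.$$

A strategy chooses $Y_t$ as a measurable function of the earlier observations and a random seed. Its loss is $L(x)\doteq\sum_t\mathbb E\,\ell(Y_t,x_t)$ and its regret is $L(x)-\Psi(x)$. The *minimax regret* is the infimum over strategies of $\sup_x[L(x)-\Psi(x)]$. The main example is the class of *fixed waiting times* $f=(y,\dots,y)$, with $b=0$.

As in [16], there are two observation models. With *full information* the student sees $x_t$ at the end of day $t$. With *partial information* she sees only $\min\{x_t,Y_t\}$ and $\mathbb 1\{x_t\le Y_t\}$.

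Learning a waiting time goes back to work on disk spin-down [15, 10]. For i.i.d. arrivals, [16] gives a lower bound of $\Omega(\sqrt n)$ and upper bounds of $O(\sqrt n\log n)$ and $O(\sqrt n\log^{3/2}n)$ in the two models. A more recent treatment of repeated stochastic stopping problems is [7]. Khodak et al. [13] allow adversarial arrivals under a dispersion assumption. For auctions, whose payoffs are bounded and have a similar one-sided jump, square-root bounds are known without such an assumption [2, 6]. These results concern the order of the regret, and we know of no previous exact solution of the repeated waiting game.

The closest result in spirit is Cover's theorem [5] that fair coin tosses are the worst case for predicting bits. See [3] for static experts, [19] for finite alphabets and side information, and [1] for another game in which random play is optimal. Our backward induction comes from this line of work, and its implementation by random playout is from [4, 18]. What is new is the structural fact that makes the induction exact for the waiting loss.

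| $n$ | 1 | 2 | 10 | 100 | 10,000 |
|---|---|---|---|---|---|
| $V_n$ | 0.37 | 0.64 | 1.94 | 7.34 | 79.12 |
| $\sqrt{2n/\pi}$ | 0.80 | 1.13 | 2.52 | 7.98 | 79.79 |

Table 1: The minimax regret $V_n$ against fixed waiting times, with full information.

**Summary of Results.** Section 2 shows, roughly, that the minimum of the losses of several randomised waiting rules is again the loss of one such rule, up to an additive constant. In Section 3 we deduce that the minimax regret with full information always equals the regret under independent exponential arrivals. For fixed waiting times it is

$$V_n\doteq\sum_{k=1}^n\frac{k^ke^{-k}}{k!}.$$

We give an algorithm that attains $V_n$, extend the principle to side information and unknown horizons, and show that every nearly optimal strategy is close to ours. Section 4 uses this last fact to prove that with partial information the minimax regret is at least $(1+c)V_n$ for large $n$, where $c>0$ is a universal constant.

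**Notation.** Throughout, $X,X_1,X_2,\dots$ are independent exponential variables with mean one, and $F(y)\doteq1-e^{-y}$. We write $x_{s:t}$ for $(x_s,\dots,x_t)$ and $\phi(x-)$ for a left limit. We let $\chi_y(z)\doteq\mathbb 1\{z\le y\}$ and

$$M(f)\doteq\sum_{t=1}^n\big(1-\ell(f_t,X_t)\big)=\sum_{t=1}^n\big(\mathbb 1\{X_t\le f_t\}-\min\{X_t,f_t\}\big),$$

with $M(y)\doteq M(y,\dots,y)$. Benchmarks are non-decreasing in every coordinate, so they are Lebesgue measurable for any $\mathcal F$.

## 2 Structure of the Waiting Loss

We first identify functions of the arrival time that a randomised waiting time can reproduce. For a non-decreasing $\phi:(0,\infty)\to\mathbb R$ let

$$G_\phi(x)\doteq\mathbb E\,\phi(x+X)-\phi(x).$$

Call such a $\phi$ *admissible* if, for all $0<a<x$,

$$G_\phi(x)\le1\qquad\text{and}\qquad\phi(x)-\phi(a)\ge(x-a)\,G_\phi(x).\tag{2}$$

**Lemma 1.** *The following hold.*

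1. *For $y\in[0,\infty]$ and $c\in\mathbb R$, the function $c+\ell(y,\cdot)$ is admissible.*
2. *Consider a family of admissible functions with a common lower bound. Its pointwise infimum is admissible, and so is any finite-valued average of its members under a probability measure.*
3. *If $\phi$ is admissible, then there is a random waiting time $Y$ with $\mathbb P\{Y\ge x\}=G_\phi(x-)$ for all $x>0$. It satisfies*
$$\mathbb E\,\ell(Y,x)=1+\phi(x-)-\mathbb E\,\phi(X)\qquad\text{for all }x>0.$$

The proof uses an expression for the loss of a random waiting time, which we will need again later. For bounded measurable $g$, let $Ig(x)\doteq\int_0^xg(z)\,dz-g(x)$.

**Lemma 2.** *If $G(z)=\mathbb P\{Y\ge z\}$, then $\mathbb E\,\ell(Y,x)=1+IG(x)$. Moreover, for bounded measurable $g$,*

$$\mathbb E\,Ig(X)=0\qquad\text{and}\qquad\mathbb E\,(Ig(X))^2=\mathbb E\,g(X)^2.$$

*Proof.* The first claim holds because $\mathbb E\min\{x,Y\}=\int_0^xG$ and $\mathbb P\{Y<x\}=1-G(x)$. Let $\bar g(x)=\int_0^xg$. Integration by parts gives $\mathbb E\,\bar g(X)=\mathbb E\,g(X)$ and $\mathbb E\,\bar g(X)^2=2\,\mathbb E[\bar g(X)g(X)]$, which imply the other two claims. □

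*Proof (Lemma 1).* For Part 1, let $\phi=c+\ell(y,\cdot)$. If $x>y$, then $\phi$ is constant on $[x,\infty)$ and $G_\phi(x)=0$. If $x\le y$, then $\ell(y,x+X)=x+\ell(y-x,X)$, so $G_\phi(x)=1$ by (1), while $\phi(x)-\phi(a)=x-a$. In both cases (2) holds.

For Part 2, rewrite (2) as

$$\mathbb E\,\phi(x+X)\le\phi(x)+1,\qquad\phi(a)+(x-a)\,\mathbb E\,\phi(x+X)\le(1+x-a)\,\phi(x).$$

Both inequalities are preserved by averaging. Now let $\phi=\inf_i\phi_i$. The left-hand sides are increasing in the function, so the inequalities hold with $\phi$ on the left and any $\phi_i$ on the right. Each right-hand side involves only the value at $x$, so we may take the infimum over $i$.

For Part 3, write $G=G_\phi$ and

$$h(x)\doteq\mathbb E\,\phi(x+X)=e^x\int_x^\infty e^{-u}\phi(u)\,du.$$

Then $0\le G\le1$, and $h$ is locally absolutely continuous with $h'=h-\phi=G$ almost everywhere. In particular, $h(0+)=\mathbb E\,\phi(X)$ is finite. For a partition $a=u_0<\dots<u_k=x$, condition (2) gives

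$$\phi(x)-\phi(a)\ge\sum_{i=1}^k(u_i-u_{i-1})\,G(u_i).$$

As a difference of monotone functions, $G$ is Riemann integrable on $[a,x]$. Refining the partition yields $\phi(x)-\phi(a)\ge\int_a^xG=h(x)-h(a)$, which says that $G(a)\ge G(x)$. Thus $x\mapsto G(x-)$ is non-increasing and left-continuous with values in $[0,1]$, so it is the tail function of some $Y\in[0,\infty]$. By Lemma 2,

$$\mathbb E\,\ell(Y,x)=1+\big(h(x)-h(0+)\big)-\big(h(x)-\phi(x-)\big)=1+\phi(x-)-\mathbb E\,\phi(X).\qquad\square$$

## 3 Full Information Setting

We can now answer the question. The student averages the benchmark over a memoryless future and uses Lemma 1 to reproduce the resulting function of today's arrival time.

**Theorem 1 (The Memoryless Bus Is the Worst).** *For every $n$, $\mathcal F$ and $b$, the minimax regret with full information is attained and equals*

$$n-\mathbb E\,\Psi(X_{1:n})=\mathbb E\sup_{f\in\mathcal F}\big[M(f)-b(f)\big].$$

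*Proof.* Run any strategy on $X_{1:n}$. Since $Y_t$ is independent of $X_t$, (1) gives $\mathbb E\,L(X_{1:n})=n$, which proves the lower bound.

For the upper bound, let $\Psi_t(x_{1:t})\doteq\mathbb E\,\Psi(x_{1:t},X_{t+1:n})$. This is finite because $\ell(y,x)\le x+1$. As a function of any single coordinate, $\Psi$ is an infimum of functions of the form $c+\ell(y,\cdot)$. Parts 1 and 2 of Lemma 1 therefore show that $\Psi$, and hence $\Psi_t$, is admissible in each coordinate. On day $t$ draw $Y_t$ as in Part 3 with $\phi=\Psi_t(x_{1:t-1},\cdot)$. Then

$$\mathbb E\,\ell(Y_t,x_t)\le1+\Psi_t(x_{1:t})-\Psi_{t-1}(x_{1:t-1}),\tag{3}$$

with equality if $\phi$ is continuous. Summing over $t$ gives $L(x)\le n+\Psi(x)-\mathbb E\,\Psi(X_{1:n})$. □

The strategy uses fresh randomness each day, so its guarantee also holds in expectation when the arrivals react to the student's earlier waiting times.

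The handicap lets us characterise all achievable trade-offs, as Koolen [14] did for two experts. The student can guarantee regret at most $b(f)$ against every $f\in\mathcal F$ simultaneously if and only if $\mathbb E\sup_f[M(f)-b(f)]\le0$.

Next we evaluate the expectation. Call $\mathcal F$ a *chain* if any two of its schedules are ordered coordinatewise. A chain is *complete* if it is the image of a continuous non-decreasing path from $(0,\dots,0)$ to $(\infty,\dots,\infty)$. The fixed waiting times form a complete chain. So do the multiples $(\theta a_1,\dots,\theta a_n)$, $\theta\in[0,\infty]$, of any timetable $a\in(0,\infty)^n$.

**Theorem 2 (Exact Regret).** *Let $b=0$. The minimax regret is at most $V_n$ for every chain, and equals $V_n$ for every complete chain. Moreover,*

$$\sqrt{2n/\pi}-1\le V_n\le\sqrt{2n/\pi}.$$

*Proof.* Let $s\mapsto f(s)$ trace a complete chain. Then $M(f(s))=N(s)-T(s)$, where $N(s)=\sum_t\mathbb 1\{X_t\le f_t(s)\}$ counts the buses caught and $T(s)=\sum_t\min\{X_t,f_t(s)\}$ is the total time spent waiting. The parameters at which the individual buses are first caught are independent and continuously distributed, so $N$ almost surely makes $n$ unit jumps. Let $\Gamma_k$ be the value of $T$ at the $k$th jump, and let $\Gamma_0=0$.

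We use the classical total-time-on-test argument. Given $r>0$, choose $s$ with $\sum_tf_t(s)=r$. Then

$$\mathbb P\{\Gamma_1>r\}=\mathbb P\{X_t>f_t(s)\text{ for all }t\}=e^{-r}.$$

Conditionally on the parameter and the day of the first jump, the residual times of the other buses are again independent unit exponentials. By induction, the increments $\Gamma_k-\Gamma_{k-1}$ are independent unit exponentials. Since $N-T$ is non-increasing between jumps,

$$\sup_{f\in\mathcal F}M(f)=\max_{0\le k\le n}(k-\Gamma_k).$$

Kac's identity [11] states that a random walk with $S_0=0$ and i.i.d. integrable steps satisfies $\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\mathbb E[S_k^+]/k$. Here

$$\frac1k\,\mathbb E(k-\Gamma_k)^+=\frac1{k!}\int_0^k(k-r)\,r^{k-1}e^{-r}\,dr=\frac{k^ke^{-k}}{k!},$$

because the integrand is the derivative of $r^ke^{-r}$. Theorem 1 now gives the value $V_n$.

Every chain is contained in a complete one. Indeed, add the two endpoints and parametrise by $s=\sum_tF(f_t)$. Each $F(f_t)$ is then a non-decreasing 1-Lipschitz function of $s$, and it extends to $[0,n]$ by continuity and linear interpolation.

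Finally, Stirling's formula gives

$$\Big(1-\frac1{12k}\Big)\frac1{\sqrt{2\pi k}}\le\frac{k^ke^{-k}}{k!}\le\frac1{\sqrt{2\pi k}}.\tag{4}$$

The bounds on $V_n$ follow from $2\sqrt n-2\le\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and $\sum_kk^{-3/2}<3$. □

For fixed waiting times the optimal strategy needs only one simulated future per day, and no discretisation or learning rate. This gives Algorithm 1.

**Algorithm 1** Memoryless Playout

> **Input:** $n$
>
> **for** $t=1,\dots,n$ **do**
>
> 1. Draw fresh unit exponentials $X_{t+1},\dots,X_n$ and a uniform $U\in[0,1]$.
> 2. $\Lambda(y)\leftarrow\sum_{s<t}\ell(y,x_s)+\sum_{s>t}\ell(y,X_s)$
> 3. $\phi(x)\leftarrow\min\big\{\min_y(\Lambda(y)+y+1),\ x+\min_{y\ge x}\Lambda(y)\big\}$
> 4. Wait until $Y_t\leftarrow\sup\{x>0:G_\phi(x)>U\}$, where $\sup\emptyset=0$, and observe $x_t$.
>
> **end for**

**Theorem 3.** *For every $x\in(0,\infty)^n$, Algorithm 1 satisfies*

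$$L(x)=\min_y\sum_{t=1}^n\ell(y,x_t)+V_n.$$

*It uses $O(n\log n)$ real operations per day.*

*Proof.* We have $\ell(y,x)=y+1$ for $y<x$, and $\ell(y,x)=x\le y+1$ for $y\ge x$. Hence

$$\phi(x)=\min_y[\Lambda(y)+\ell(y,x)]=\Psi(x_{1:t-1},x,X_{t+1:n}).$$

The function $\Lambda$ is right-continuous. It is affine and non-decreasing between the $n-1$ arrival times and jumps down at them. It follows that $\min_{y\ge x}\Lambda(y)$, and therefore $\phi$, is continuous and piecewise linear with $O(n)$ pieces. Since $0\le\phi\le n$, its average $\Psi_t(x_{1:t-1},\cdot)$ is continuous too.

The map $\phi\mapsto G_\phi$ is linear, so after averaging over the playout $Y_t$ has the distribution used in Theorem 1. Thus (3) holds with equality, and Theorem 2 gives the first claim.

The pieces of $\phi$ are found by sorting. On a piece with slope $\sigma$ we have $G_\phi'=G_\phi-\sigma$, so $G_\phi(x)=\sigma+ce^x$ for some constant $c$. Also, $G_\phi=0$ on $[n,\infty)$, where $\phi$ is constant. One pass from right to left therefore computes $G_\phi$ and $Y_t$. □

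**Remark.** The algorithm never waits longer than $n$, so a bus that never comes may be recorded as $x_t=n+1$. For i.i.d. arrivals, the best waiting time in hindsight does at least as well as the optimal waiting time $y^*$ of [16]. The expected regret in the sense of that paper is thus at most $V_n$, whatever the distribution. At $n=10{,}000$ this is about 79, while the bound of [16, Theorem 3] is about 9,600. The exactness of $V_n$ refers to regret in hindsight.

### 3.1 Side Information and Unknown Horizons

Closure under infima also lets the adversary make other moves between the buses. Suppose that a signal $z_t$ from an arbitrary set is announced at the start of day $t$. Each signal sequence $z$ determines a class and a handicap, and hence a benchmark $\Psi^z$. We assume that the handicaps have a common lower bound. The regret is now maximised over both $z$ and $x$.

**Theorem 4.** *The minimax regret with side information is attained and equals*

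$$\sup_{z_1}\mathbb E_{X_1}\cdots\sup_{z_n}\mathbb E_{X_n}\big[n-\Psi^z(X_{1:n})\big].$$

*Proof.* Let $\Psi_n(z,x)=\Psi^z(x)$ and

$$\Psi_{t-1}(z_{1:t-1},x_{1:t-1})=\inf_{z_t}\mathbb E\,\Psi_t(z_{1:t},x_{1:t-1},X).$$

The claimed value is $n-\Psi_0$. By Lemma 1 and backward induction, each $\Psi_t$ is admissible in every arrival time. Part 3 of the lemma gives a strategy whose expected loss on day $t$ is at most $1+\Psi_t-\Psi_{t-1}$, and these bounds telescope.

Conversely, fix a strategy and $\varepsilon>0$, and construct a sequence day by day. Choose $z_t$ within $\varepsilon$ of the infimum. By (1), the function $x_t\mapsto\mathbb E\,\ell(Y_t,x_t)-\Psi_t$ has mean at least $1-\Psi_{t-1}-\varepsilon$ under the exponential law. Choose an $x_t$ at which it is at least this large. The regret on the resulting sequence is at least $n-\Psi_0-n\varepsilon$. □

**Corollary 1.** *If $K$ advisers each recommend an arbitrary waiting time every morning, then the student can guarantee regret at most $\sqrt{2n\log K}$ against the best adviser, with no bound on the arrival times.*

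*Proof.* The variable $1-\ell(y,X)$ is the conditional mean of $1-X$ given $\min\{X,y\}$ and $\mathbb 1\{X\le y\}$. For $\eta>0$, Jensen's inequality gives

$$\mathbb E\,e^{\eta(1-\ell(y,X))}\le\frac{e^\eta}{1+\eta}\le e^{\eta^2/2}.\tag{5}$$

Let $f^i$ be the schedule of adviser $i$. In Theorem 4, bound $n-\Psi^z$ by $\eta^{-1}\log\sum_ie^{\eta M(f^i)}$ and move the expectations inside the logarithm one at a time. The value is at most $\eta^{-1}\log K+n\eta/2$, and it remains to optimise $\eta$. □

Following a randomly chosen adviser cannot achieve this. If the recommendations are $0$ and $\infty$, then any positive probability of following the second allows unbounded regret.

An unknown horizon reduces exactly to an optimal stopping problem. Stopping times play a related role for two experts in [8]. Let $W_t\doteq\max_y\sum_{s\le t}(1-\ell(y,X_s))$.

**Theorem 5.** *Let $g(1),\dots,g(n)$ be real numbers. The following are equivalent.*

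1. *Some strategy has regret at most $g(t)$ against fixed waiting times over the first $t$ days, for all $t\le n$ and all arrival sequences.*
2. *$\mathbb E\,W_\tau\le\mathbb E\,g(\tau)$ for every stopping time $\tau\in\{1,\dots,n\}$ of $(X_t)_t$.*

*Proof.* On exponential arrivals the expected loss of any strategy up to $\tau$ is $\mathbb E\,\tau$, so the first statement implies the second.

For the converse, let $H_t=g(t)+\min_y\sum_{s\le t}\ell(y,x_s)$. Define $\Psi_n=H_n$,

$$\Psi_t=\min\{H_t,\ \mathbb E\,\Psi_{t+1}(x_{1:t},X)-1\}\quad(1\le t<n),\qquad\Psi_0=\mathbb E\,\Psi_1(X)-1.$$

This is the dynamic programming recursion for optimal stopping, so $\Psi_0=\min_\tau\mathbb E[g(\tau)-W_\tau]\ge0$. Each $\Psi_t$ is admissible in every coordinate, and Lemma 1 gives a strategy with expected loss at most $\Psi_t-\Psi_{t-1}$ on day $t$. Its loss over the first $t$ days is at most $\Psi_t-\Psi_0\le H_t$. □

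### 3.2 Uniqueness

We return to fixed waiting times without side information. For a strategy run on $X_{1:n}$, let $G_t(z)\doteq\mathbb P\{Y_t\ge z\mid X_{1:t-1}\}$, and let $G_t^*$ be the same function for Algorithm 1. For a random function $g$, write $\|g\|^2\doteq\mathbb E\int_0^\infty g(z)^2e^{-z}dz$.

**Theorem 6.** *There is a universal constant $C$ such that any strategy with regret at most $V_n+\varepsilon\sqrt n$ on all sequences satisfies*

$$\frac1n\sum_{t=1}^n\|G_t-G_t^*\|^2\le C\varepsilon^{2/3}.$$

*In particular, the daily distributions of a minimax strategy are unique up to null sets.*

*Proof.* By Theorem 3 and Lemma 2,

$$\Delta\doteq L(X_{1:n})-\Psi(X_{1:n})-V_n=\sum_{t=1}^nI(G_t-G_t^*)(X_t).$$

The summands are martingale differences, and Lemma 2 gives $\mathbb E\,\Delta^2=\sum_t\|G_t-G_t^*\|^2$. The $t$th summand is at most $X_t+1$ in absolute value, so Burkholder's inequality gives $\mathbb E\,\Delta^4=O(n^2)$. Since $\mathbb E\,\Delta=0$ and $\Delta\le\varepsilon\sqrt n$, we also have $\mathbb E|\Delta|\le2\varepsilon\sqrt n$. The claim follows from Hölder's inequality, $\mathbb E\,\Delta^2\le(\mathbb E|\Delta|)^{2/3}(\mathbb E\,\Delta^4)^{1/3}$. □

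## 4 Partial Information

Against the memoryless bus, every strategy has expected regret $V_n$ with respect to fixed waiting times, whatever it observes. One might hope that $V_n$ remains achievable to first order under censoring, since Algorithm 1 adds so much noise to its data anyway. The next theorem rules this out.

**Theorem 7.** *There is a universal $c>0$ such that, for all sufficiently large $n$, the minimax regret against fixed waiting times with partial information is at least $(1+c)V_n$.*

The idea is that a nearly optimal student must end up playing almost the best waiting time in hindsight. When that time is short she misses many buses, and then she cannot know that it is the best one.

For a set $S$ of days, let $\hat y_S$ be the smallest minimiser of $\sum_{t\in S}\ell(y,X_t)$, and let $\hat y\doteq\hat y_{\{1,\dots,n\}}$. We measure the distance between waiting times by

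$$d(y,y')\doteq|F(y)-F(y')|=\int_0^\infty|\chi_y(z)-\chi_{y'}(z)|\,e^{-z}dz.$$

**Lemma 3.** *As $n\to\infty$, $\mathbb P\{\hat y\le1\}$ converges to some $q>0$. For every $\eta>0$ there is a $\delta\in(0,1)$ such that, for large $n$, every deterministic $S$ with $|S|\ge(1-\delta)n$ satisfies $\mathbb E\,d(\hat y_S,\hat y)\le\eta$.*

*Proof.* The families $\mathbb 1\{\cdot\le y\}$ and $\min\{\cdot,y\}$ have nested subgraphs and square-integrable envelopes, so they are Donsker classes [21, §§2.5–2.6]. Since $1-\ell(y,\cdot)=-I\chi_y$, Lemma 2 shows that $M/\sqrt n$ has covariance $F(\min\{y,y'\})$. Hence $M/\sqrt n$ converges in distribution, in the uniform norm on $[0,\infty]$, to $B\circ F$, where $B$ is a standard Brownian motion. The maximiser of $B$ on $[0,1]$ is almost surely unique and has the arcsine law [20]. The argmax continuous mapping theorem [21, §3.2] gives the first claim.

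For the second, we may assume $\eta<1$. Put $\gamma=\eta/3$ and

$$J_\gamma(w)\doteq\sup_yw(y)-\sup_{d(y,y')\ge\gamma}\min\{w(y),w(y')\}.$$

This functional is continuous in the uniform norm and almost surely positive at $B\circ F$. So there is a $\kappa>0$ with $\mathbb P\{J_\gamma(M)\le\kappa\sqrt n\}\le\gamma$ for large $n$.

The days outside $S$ are independent of $\hat y_S$. By (1), Theorem 2 and (4),

$$\mathbb E[M(\hat y)-M(\hat y_S)]=V_n-V_{|S|}\le\sqrt n-\sqrt{|S|}\le\delta\sqrt n.$$

The difference inside the expectation is non-negative, and it is at least $J_\gamma(M)$ when $d(\hat y_S,\hat y)\ge\gamma$. Markov's inequality gives $\mathbb E\,d(\hat y_S,\hat y)\le2\gamma+\delta/\kappa$. Take $\delta\le\gamma\kappa$. □

The next lemma holds in either observation model.

**Lemma 4.** *For every $\eta>0$ there are $\delta,\varepsilon>0$ such that the following holds for large $n$, with $m=\lfloor\delta n\rfloor$. If a strategy has regret at most $V_n+\varepsilon\sqrt n$ on all sequences, then on exponential arrivals*

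$$\frac1m\sum_{t=n-m+1}^n\mathbb E\,d(Y_t,\hat y)\le\eta.$$

*Proof.* Take $\delta$ from Lemma 3, applied with $(\eta/6)^2$. Fix $t>n-m$. Let $y'$ be the minimiser $\hat y_S$ for the days before $t$, and let $y''$ be the minimiser for all days except $t$. By Lemma 3, both $\|\chi_{y'}-\chi_{\hat y}\|$ and $\|\chi_{y''}-\chi_{\hat y}\|$ are at most $\eta/6$.

Let $\Lambda(y)=\sum_{s\ne t}\ell(y,X_s)$ and $\phi(x)=\min_y[\Lambda(y)+\ell(y,x)]$, so that $G_t^*=\mathbb E[G_\phi\mid X_{1:t-1}]$. Define

$$r(x)\doteq\Lambda(y'')+\ell(y'',x)-\phi(x).$$

Then $0\le r(x)\le x+1$ and

$$\mathbb E\,r(X_t)=(n-1-V_{n-1})+1-(n-V_n)\le n^{-1/2}.$$

Since $\phi$ is continuous, Lemmas 1 and 2 show that $r$ differs from $I(\chi_{y''}-G_\phi)$ by a constant that depends only on the other days. Lemma 2 and the Cauchy–Schwarz inequality then give

$$\|\chi_{y''}-G_\phi\|^2\le\mathbb E\,r(X_t)^2\le\sqrt{\mathbb E\,r(X_t)\;\mathbb E(X+1)^3}\le4n^{-1/4}.\tag{6}$$

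Therefore

$$\begin{aligned}
\mathbb E\,d(Y_t,\hat y)&\overset{(a)}=\mathbb E\int_0^\infty|G_t(z)-\chi_{\hat y}(z)|\,e^{-z}dz\\
&\overset{(b)}\le\|G_t-G_t^*\|+\|G_t^*-\chi_{y'}\|+\eta/6\\
&\overset{(c)}\le\|G_t-G_t^*\|+\|G_\phi-\chi_{y'}\|+\eta/6\\
&\overset{(d)}\le\|G_t-G_t^*\|+2n^{-1/8}+\eta/2.
\end{aligned}$$

Here (a) follows by conditioning on $X_{1:n}$, which fixes $\chi_{\hat y}(z)\in\{0,1\}$. Step (b) uses the Cauchy–Schwarz and triangle inequalities. Step (c) is Jensen's inequality given $X_{1:t-1}$, and (d) uses (6) and the triangle inequality through $\chi_{y''}$ and $\chi_{\hat y}$.

By Theorem 6, the average of $\|G_t-G_t^*\|$ over the last $m$ days is at most $(C\varepsilon^{2/3}n/m)^{1/2}$. For small $\varepsilon$ and large $n$, both this quantity and $2n^{-1/8}$ are at most $\eta/4$. □

*Proof (of Theorem 7).* Suppose the theorem is false. Then, along a sequence $n\to\infty$, there are partial information strategies with worst-case regret at most $V_n+o(\sqrt n)$. Run them on exponential arrivals. Lemma 4 applies to them for every $\eta>0$. Let

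$$D\doteq\{t:Y_t<2<X_t\},$$

and note that $d(1,2)>1/5$.

*Many buses go unseen.* For every $t$, Markov's inequality gives

$$\mathbb P\{t\in D,\ \hat y\le1\}\ge\mathbb P\{X_t>2,\ \hat y\le1\}-5\,\mathbb E\,d(Y_t,\hat y).$$

By exchangeability, the first term on the right equals $\mathbb E\big[\mathbb 1\{\hat y\le1\}\,n^{-1}\sum_s\mathbb 1\{X_s>2\}\big]$. It converges to $qe^{-2}$ by Lemma 3 and the law of large numbers. Apply Lemma 4 with $\eta=qe^{-2}/10$ and sum over the last $m$ days. This gives a $\kappa>0$ with $\mathbb E[|D|\,\mathbb 1\{\hat y\le1\}]\ge2\kappa n$ for large $n$. Since $|D|\le n$,

$$\mathbb P\{|D|\ge\kappa n,\ \hat y\le1\}\ge\kappa.\tag{7}$$

*The unseen buses can change the best waiting time.* Let $\mathcal H$ be the σ-field generated by the seed, the set $D$ and $(X_t)_{t\notin D}$. Replacing the arrival times on $D$ by any other values greater than 2 changes no observation, by induction over the days. It therefore changes neither the waiting times nor $D$. Hence every $Y_t$ is $\mathcal H$-measurable, and given $\mathcal H$ the variables $(X_t-2)_{t\in D}$ are independent unit exponentials. Put

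$$\zeta\doteq\sum_{t\in D}(3-X_t),\qquad Q\doteq\max_{y\le2}M(y)-\big(M(\infty)-\zeta\big).$$

The variable $Q$ is $\mathcal H$-measurable, and $\zeta>Q$ implies $\hat y>2$. Both $M(\infty)$ and $\zeta$ have second moment at most $n$, so $\mathbb E|Q|\le V_n+2\sqrt n\le3\sqrt n$. Define

$$A\doteq\{|D|\ge\kappa n,\ Q\le6\sqrt n/\kappa\}\in\mathcal H.$$

By (7) and Markov's inequality, $\mathbb P(A\cap\{\hat y\le1\})\ge\kappa/2$. By the central limit theorem there is a $\rho>0$, depending only on $\kappa$, such that on $A$ and for large $n$,

$$\mathbb P\{\hat y>2\mid\mathcal H\}\ge\mathbb P\big\{\zeta>6\kappa^{-3/2}\sqrt{|D|}\ \big|\ \mathcal H\big\}\ge\rho.$$

*The student cannot locate $\hat y$.* The distances from $Y_t$ to $[0,1]$ and to $(2,\infty]$ sum to at least $1/5$. Since $Y_t$ is $\mathcal H$-measurable, on $A$ we have

$$\mathbb E[d(Y_t,\hat y)\mid\mathcal H]\ge\frac15\min\big\{\mathbb P\{\hat y\le1\mid\mathcal H\},\ \mathbb P\{\hat y>2\mid\mathcal H\}\big\}\ge\frac\rho5\,\mathbb P\{\hat y\le1\mid\mathcal H\}.$$

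Thus $\mathbb E\,d(Y_t,\hat y)\ge\rho\kappa/10$ for every $t$. This contradicts Lemma 4 with $\eta=\rho\kappa/20$. □

For other classes the gap can be polynomial. The argument is the usual one for apple tasting [9].

**Proposition 1.** *For $n=k^2$ there is a class of schedules whose minimax regret is at most $\sqrt{2k\log(k+1)}$ with full information and at least $k/4$ with partial information.*

*Proof.* Split the days into $k$ blocks of length $k$. Take the schedule that always walks, together with the $k$ schedules that wait indefinitely in one block and walk otherwise. The upper bound follows from Theorem 1 and (5), as in Corollary 1.

For the lower bound, first let $x_t=2$ for all $t$, and call a day with $Y_t\ge1/2$ a probe. Every day costs at least 1 and every probe costs at least $3/2$. So the regret is at least $k/4$ unless the expected number of probes is below $k/2$. In that case some block is free of probes with probability at least $1/2$. Change the arrival times in this block to $1/2$. The best schedule now loses $n-k/2$, and the student never loses less. With probability at least $1/2$ she observes no change and loses at least $n$. □

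## 5 Conclusions

With full information, independent exponential arrivals are exactly the worst case of the waiting game for every class of schedules. This remains true with handicaps, side information and an adversarial stopping day, and it gives both the value of the game and an optimal algorithm.

Under censoring the memoryless bus is no longer the worst. Our proof gives no explicit value for the constant $c$, and it does not identify the arrivals that take its place. We also leave open the sharp constant for i.i.d. arrivals when the comparison is with $y^*$, for which $V_n$ is only an upper bound.
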